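# Convergent Piecewise-Linear Neural Networks Are Observable for Almost Every Gain and Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete-time neural networks with bounded, continuous, piecewise-linear activations and arbitrary weights. We prove that, for almost every gain and bias, a network whose orbits all converge to fixed points or cycles is observable: for small $\delta$, each $\delta$-pseudo-orbit stays forever within $O(\delta)$ of a true orbit. With symmetric weights and nondecreasing activations, observability holds on an open set of gains and biases of full measure. More generally, for almost every gain and bias, observability can fail only if there is positive entropy or an orbit with a zero Lyapunov exponent. The main step is a Kupka–Smale theorem in which only the gain and the bias are perturbed.

## 1 INTRODUCTION

Any implementation of a recurrent network commits a small error at each step, and a network that runs indefinitely commits infinitely many. One would like the computed trajectory to remain close to some trajectory of the ideal network. This is the *shadowing property*, which Garzon and Botelho (1993) proposed as a notion of *observability* for neural networks. They announced that all but a negligible set of analog networks are observable. They also asked whether observability can be required of a neural solution without loss of quality.

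The announcement is too strong. There are open sets of smooth maps without shadowing (Yuan & Yorke, 2000; Bonatti, Díaz & Turcat, 2000), and section 5 gives elementary neural counterexamples. The question remains for the networks used in associative memory and optimization, which compute by settling down.

Even for these the answer is not evident, because pseudo-orbits pass near saddles. For diffeomorphisms, hyperbolicity and transversality of stable and unstable manifolds give shadowing (Robinson, 1977), and they are necessary for shadowing with a linear error bound (Pilyugin & Tikhomirov, 2010). Petrov and Pilyugin (2015) study such bounds for nonsmooth maps. Transversality is generic by the Kupka–Smale theorem (Smale, 1967), and Hess and Morris (2025) apply this theory to associative memory. But the theorem uses perturbations supported near one point of an orbit. A change in a weight or bias acts at every step, and its effects at different steps may cancel. Results within a fixed finite-dimensional family have needed special arguments, as for tent maps (Coven, Kan & Yorke, 1988) and polynomial automorphisms of $\mathbf C^2$ (Buzzard, Hruska & Ilyashenko, 2005).

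This paper shows that, for piecewise-linear networks of any size and architecture, one gain and the bias vector suffice. Along a given sequence of activation patterns, changing the gain multiplies the effect of the bias at time $t$ by the $t$th power of a number. Persistent cancellation would therefore force a nonzero Laurent series to vanish identically. Section 2 states the results. Section 3 gives a criterion for observability that allows kinks and noninvertibility, and section 4 verifies it for almost every gain and bias. Section 5 treats symmetric networks and gives examples, and section 6 lists open problems.

## 2 DEFINITIONS AND MAIN RESULTS

A map $F:\mathbf R^n\to\mathbf R^n$ is *piecewise linear* if it is continuous, and affine on each component of the complement of a finite union $Z$ of hyperplanes. The network with *gain* $\lambda>0$ and *bias* $b\in\mathbf R^n$ is

$$T(x)=\lambda F(x)+b. \tag{1}$$

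For instance, $F$ may be a ReLU network of any depth. A *first-order network* is a map

$$S(x)=\sigma(\lambda Wx+b), \tag{2}$$

where $\sigma$ applies a piecewise-linear function $\sigma_i$ to the $i$th coordinate. Its net inputs $\lambda Wx+b$ evolve by (1) with $F=W\sigma$.

Norms are euclidean unless stated otherwise. An *orbit* is a sequence with $x_{t+1}=T(x_t)$, indexed by $\mathbf Z$ or by a half-line $t\ge s$. A *$\delta$-pseudo-orbit* $x_0,x_1,\dots$ satisfies $|x_{t+1}-T(x_t)|\le\delta$. A periodic one is a *$\delta$-loop* at $x_0$. A point is *chain recurrent in $K$* if there are $\delta$-loops in $K$ at that point for every $\delta>0$. A *trapping region* is a compact set $Q$ with $T(Q)\subset\operatorname{int}Q$. Entropy means topological entropy (Walters, 1982).

**Definition 2.1** *$T$ is observable on $Q$ if for every $\epsilon>0$ there is $\delta>0$ such that each $\delta$-pseudo-orbit in $Q$ stays within $\epsilon$ of some orbit. It is Lipschitz observable if there are $L,\delta_0>0$ such that $\epsilon=L\delta$ works for all $\delta\le\delta_0$. It is convergent on $Q$ if every forward orbit in $Q$ converges to a periodic orbit.*

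Let $J(x)$ be the convex hull of the linear parts of $T$ on those components of $\mathbf R^n\setminus Z$ whose closures contain $x$. This is the generalized Jacobian of Clarke (1983). An *adjoint sequence* along an orbit is a sequence of vectors, not all zero, with

$$\psi_t=A_t^{\top}\psi_{t+1},\qquad A_t\in J(x_t). \tag{3}$$

This is the equation of backpropagation through time. The *Lyapunov exponents* of $\psi$ are $\limsup_{t\to\infty}t^{-1}\log|\psi_t|$ and, for a two-sided orbit, $\limsup_{t\to\infty}t^{-1}\log|\psi_{-t}|$. We call $T$ *neutral* on $Q$ if some adjoint sequence along some orbit in $Q$ has a zero exponent.

**Theorem 2.1** *Let $F$ be piecewise linear. For Lebesgue-almost every $(\lambda,b)$, the following are equivalent on every trapping region $Q$ of $T$.*

*(a) $T$ is convergent.*

*(b) $T$ has zero entropy and is not neutral.*

*(c) $T$ has zero entropy and is Lipschitz observable.*

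*(d) $T$ has finitely many chain recurrent points.*

*When they hold, all piecewise-linear maps with the same $Z$ and coefficients sufficiently close to those of $T$ are convergent and Lipschitz observable on $Q$, with common constants $L,\delta_0$.*

**Theorem 2.2** *Let the $\sigma_i$ be bounded and piecewise linear, and let $S$ act on its state space $X=\sigma(\mathbf R^n)$.*

*(i) For every $W$ and almost every $(\lambda,b)$, if $S$ is convergent then it is Lipschitz observable.*

*(ii) Let $W$ be symmetric and the $\sigma_i$ nondecreasing. For an open set of $(\lambda,b)$ of full measure, $S$ is Lipschitz observable. So is every network with the same $\sigma$ and sufficiently close weights and biases, symmetric or not.*

The matrix $W$ need not be generic. It may be sparse, singular or Hebbian. Part (ii) covers synchronous saturated-linear Hopfield networks and the symmetric brain-state-in-a-box model with biases (Anderson et al., 1977).

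## 3 TANGENCIES AND OBSERVABILITY

This section holds for all parameters. Because $T$ has finitely many pieces, each $x$ has a convex neighborhood in which, for all $y,z$,

$$J(y)\subset J(x),\qquad T(y)-T(z)\in J(x)(y-z). \tag{4}$$

**Definition 3.1** *A tangency is a bounded adjoint sequence along either a two-sided orbit, or an orbit indexed by $t\ge s$ with $\psi_s=0$. In the second case put $\psi_t=0$ for $t<s$. A compact set $K$ with $T(K)\subset K$ is transverse if no orbit in $K$ carries a tangency.*

For diffeomorphisms, the two-sided condition is a dual form of the criterion of Mañé (1977). The one-sided condition accounts for the collapse of dimensions by saturation.

### 3.1 AN ESTIMATE FOR THE ADJOINT EQUATION

An *$\epsilon$-string* is an $\epsilon$-pseudo-orbit $x_0,\dots,x_q$ within $\epsilon$ of $K$, together with matrices $A_t$ within $\epsilon$ of the convex hull of $\bigcup_{|y-x_t|\le\epsilon}J(y)$. A *test sequence* for it is a sequence of vectors $(\phi_t)_{t\in\mathbf Z}$ that vanishes outside $1\le t\le q$. Put $e_t=\phi_t-A_t^\top\phi_{t+1}$ for $0\le t\le q$, and $e_t=0$ otherwise. We also allow *cyclic* strings, in which $x_t,A_t,\phi_t,e_t$ are defined for all $t$ and have a common period. Sums then run over one period.

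**Lemma 3.1** *If $K$ is transverse, there are $\epsilon>0$ and $\Lambda\ge1$ such that $\sum|\phi_t|\le\Lambda\sum|e_t|$ for all $\epsilon$-strings and test sequences.*

PROOF. We claim that for some integer $m$, all $(1/m)$-strings and test sequences satisfy

$$|\phi_t|\le\tfrac12\max_{|j|\le m}|\phi_{t+j}|+m\max_{|j|\le m}|e_{t+j}|\quad\text{for all }t. \tag{5}$$

Otherwise take a counterexample for each $m$. Shift time and rescale so that (5) fails at $t=0$ and $|\phi_0|=1$. Then $|\phi_j|\le2$ and $|e_j|\le1/m$ for $|j|\le m$. Along a subsequence, the endpoints of the strings converge to some $s\in[-\infty,-1]$ and $q\in[0,\infty]$, and the $x_t,A_t,\phi_t$ converge termwise. By (4), the limit is an orbit segment in $K$ with a bounded solution $\psi$ of (3), where $|\psi_0|=1$, and $\psi_s=0$ if $s$ is finite. If $q$ were finite, $\psi_{q+1}=0$ would force $\psi_0=0$. Thus $\psi$ is a tangency, a contradiction.

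Since $\phi$ is bounded, iterating (5) gives

$$|\phi_t|\le m\sum_{k\ge1}2^{1-k}\sum_{|j|\le km}|e_{t+j}|.$$

Sum over $t$, and take $\epsilon=1/m$ and $\Lambda=m\sum_{k\ge1}2^{1-k}(2km+1)$. $\square$

### 3.2 SHADOWING AND RECURRENCE

Put $L=2\Lambda$ and $\delta_0=\epsilon/(8L)$. The next proof uses a minimization familiar from the theory of metric regularity (Ioffe, 2000).

**Theorem 3.1** *Let $K$ be transverse and $\delta\le\delta_0$. Every $\delta$-pseudo-orbit in $K$ is within $L\delta$ of an orbit, and every $\delta$-loop in $K$ is within $L\delta$ of a periodic orbit. The same holds for all piecewise-linear maps with the same $Z$ and sufficiently close coefficients.*

PROOF. Given a finite $\delta$-pseudo-orbit $y_0,\dots,y_q$ in $K$, let $x$ minimize

$$G(x)=\max_t|x_{t+1}-T(x_t)|+L^{-1}\max_t|x_t-y_t|.$$

Since $G(x)\le G(y)\le\delta$, the sequence $x$ is a $\delta$-pseudo-orbit within $L\delta$ of $y$. Suppose the first maximum is positive. Call $t$ *active* if it attains that maximum, and then let $\nu_t$ be the unit vector along $x_{t+1}-T(x_t)$.

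Consider the test sequences $\phi_{t+1}=w_t\nu_t$, where $w$ is a probability vector on the active indices, and all choices $A_t\in J(x_t)$. The resulting sequences $e$ form a compact convex set, since each $J(x_t)$ is compact and convex. On this set $\sum|e_t|\ge1/\Lambda$ by Lemma 3.1. By the separation theorem there is $v$ with $\max|v_t|\le1$ and $\sum e_t\cdot v_t\ge1/\Lambda$ throughout the set. In particular,

$$\nu_t\cdot(v_{t+1}-Av_t)\ge1/\Lambda\quad\text{for all active }t\text{ and all }A\in J(x_t).$$

By (4), $G(x-hv)\le G(x)-h/\Lambda+h/L+o(h)$ as $h\downarrow0$. This contradicts minimality, so $x$ is an orbit segment.

Infinite pseudo-orbits follow by letting $q\to\infty$ and using compactness. For loops, minimize over periodic sequences. For a nearby map, the minimizer and its generalized Jacobians still form $\epsilon$-strings for $T$, so the same proof applies. $\square$

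**Theorem 3.2** *Let $T$ have zero entropy on a trapping region $Q$, and let $K\subset Q$ be transverse. Then only finitely many points are chain recurrent in $K$, and they are all periodic.*

PROOF. First, let $x,x'$ be periodic orbits, with $x$ within $\epsilon$ of $K$ and $|x_t-x'_t|\le\epsilon$ for all $t$. Applying (4) along segments shows that $v=x'-x$ satisfies $v_{t+1}=A_tv_t$ for a cyclic $\epsilon$-string. By Lemma 3.1 the square linear map $\phi\mapsto e$ is injective. So is its transpose $v\mapsto(v_t-A_{t-1}v_{t-1})_t$. Hence $x=x'$.

Next, two $\delta_0$-loops in $K$ at the same point differ by at most $\epsilon/2$ at all times. This is a standard consequence of shadowing and zero entropy (cf. Moothathu, 2011). Indeed, otherwise take a common period $q$ and concatenate $k$ blocks of length $q$ in all $2^k$ ways. Theorem 3.1 gives $2^k$ orbits that are $\epsilon/4$-separated within time $kq$. They lie in $Q$ from time 1 on, provided $\epsilon$ was chosen so small that $T$ maps the $\epsilon$-neighborhood of $Q$ into $Q$. The entropy would then be positive.

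Consequently, *periodic orbits that lie within $\epsilon/8$ of $\delta_0$-loops in $K$ at the same point coincide.* If $z$ is chain recurrent in $K$, its $\delta$-loops are thus all traced within $L\delta$ by one periodic orbit. Letting $\delta\to0$ shows that $z$ is periodic.

Let $z'$ be another such point with $|z-z'|\le\delta_0/(1+\operatorname{Lip}T)$. Replacing $z'$ by $z$ in the orbit of $z'$ gives a $\delta_0$-loop at $z$, so $z'=z$. The chain recurrent points are therefore uniformly separated, and finite in number. $\square$

## 4 GENERIC GAIN AND BIAS

A *cell* is a nonempty set obtained by choosing, for each hyperplane of $Z$, either the hyperplane or one of its open sides, and intersecting. The cells partition $\mathbf R^n$. Let $N$ be their number. For a cell $C$, let $V_C$ be the linear space parallel to its affine hull. Fix a point $a_C\in C$ and a matrix $D_C$ with $F(x)=F(a_C)+D_C(x-a_C)$ on $C$. A cell that meets the closure of another lies in that closure. Hence, by continuity of $F$,

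$$Av=\lambda D_Cv\qquad(x\in C,\ A\in J(x),\ v\in V_C). \tag{6}$$

The *word* of an orbit segment is the sequence of cells it visits.

### 4.1 SEPARATING THE TIME STEPS

**Lemma 4.1** *Let $C_p,\dots,C_q$ be cells, let $\mu>0$, and let $\psi_p,\dots,\psi_q$ satisfy*

$$\psi_t-\mu D_{C_t}^\top\psi_{t+1}\perp V_{C_t}\qquad(p\le t<q). \tag{7}$$

*Put $P(z)=\sum_{t=p+1}^qz^t\psi_t$. There is a continuous function $R$ such that, for all $(\lambda,b)$ and every orbit segment $y_t\in C_t$ of $\lambda F+b$,*

$$P(\mu/\lambda)\cdot b+R(\lambda)=(\mu/\lambda)^q\,\psi_q\cdot v_q-(\mu/\lambda)^p\,\psi_p\cdot v_p, \tag{8}$$

*where $v_t=y_t-a_{C_t}$.*

PROOF. We have $v_t\in V_{C_t}$ and

$$v_{t+1}-\lambda D_{C_t}v_t=b+\lambda F(a_{C_t})-a_{C_{t+1}}.$$

Put $\phi_t=(\mu/\lambda)^t\psi_t$. By (7), $\phi_{t+1}\cdot\lambda D_{C_t}v_t=\phi_t\cdot v_t$. Take the inner product of the displayed equation with $\phi_{t+1}$ and sum over $p\le t<q$. The left side telescopes. $\square$

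A periodic orbit that avoids $Z$ is *hyperbolic* if the product of its Jacobians has no eigenvalue of modulus 1.

**Lemma 4.2** *For almost every $(\lambda,b)$, no orbit lies in $Z$ at more than $n$ times, and all periodic orbits avoid $Z$ and are hyperbolic.*

PROOF. Fix a word $C_0,\dots,C_q$ in which more than $n$ terms lie in $Z$. Then $\sum\dim V_{C_t}<nq$. So the map

$$\textstyle\prod_tV_{C_t}\to\mathbf R^{nq},\qquad v\mapsto(v_{t+1}-D_{C_t}v_t)_{0\le t<q},$$

is not onto. Choose $(\psi_1,\dots,\psi_q)\ne0$ orthogonal to its image, and put $\psi_0=0$. Then (7) holds with $\mu=1$, and $\psi_q\perp V_{C_q}$. By (8), every parameter that realizes the word satisfies $P(1/\lambda)\cdot b+R(\lambda)=0$. Since $P$ is a nonzero polynomial, this confines $b$ to a hyperplane for all but finitely many $\lambda$. There are countably many words, so the first claim follows.

A periodic orbit that met $Z$ would do so infinitely often. The Jacobian product of one of period $k$ is thus $\lambda^k$ times a product of matrices $D_C$. Only countably many $\lambda$ give such a product an eigenvalue of modulus 1. $\square$

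### 4.2 A TRANSVERSALITY THEOREM

A set of zero entropy can have uncountably many infinite words, so we need a quantitative form of the last argument. The next lemma is a multiplicity estimate in the manner of Buzzi (1997). Nogueira, Pires and Rosales (2018) combine word counts with generic translations in a related way for interval contractions.

**Lemma 4.3** *Suppose that no orbit lies in $Z$ at more than $n$ times. Let $K$ be compact, with $T(K)\subset K$ and zero entropy. Then the number $w_k$ of words of orbit segments of length $k$ in $K$ satisfies $k^{-1}\log w_k\to0$.*

PROOF. Fix $j$. If $y$ is close enough to $x$, then for each $t<j$ the closure of the cell of $T^t(y)$ contains $T^t(x)$. This determines that cell unless $T^t(x)\in Z$. So a neighborhood of $x$ produces at most $N^n$ words of length $j$. By compactness, the same is true of all closed balls of some radius $\rho>0$ centered in $K$. If $r_k$ is the least size of a $(k,\rho)$-spanning set of $K$, then $w_k\le r_kN^{n\lceil k/j\rceil}$. Let $k\to\infty$ and then $j\to\infty$. $\square$

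**Lemma 4.4** *Let $\alpha>0$, $B\ge1$ and $I=[e^{-\alpha/2},e^{\alpha/2}]$. There are $c\in(0,1]$ and $B'$ such that, whenever*

$$|\psi_0|=1,\qquad|\psi_t|\le Be^{-\alpha|t|}\quad(t\in\mathbf Z), \tag{9}$$

*the set $\{z\in I:|\sum_tz^t\psi_t|\le r\}$ has measure at most $B'r^c$ for all $0<r\le1$.*

PROOF. The sequences (9) form a compact set under termwise convergence. Their series are analytic and not identically zero in the annulus $e^{-\alpha}<|z|<e^{\alpha}$, and all derivatives are jointly continuous in $\psi$ and $z\in I$. Hence each pair $(\psi,z)$ has a product neighborhood on which some derivative, of order $k\ge0$, of some coordinate has modulus at least some $\gamma>0$.

If $k=0$, this neighborhood contributes nothing for $r<\gamma$. If $k\ge1$, use the classical sublevel estimate: when a real function has $|f^{(k)}|\ge\gamma$ on an interval, the part of that interval where $|f|\le r$ has measure at most $c_k(r/\gamma)^{1/k}$ (see Carbery, Christ & Wright, 1999). Finitely many neighborhoods suffice. $\square$

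Call a tangency *localized* if it decays exponentially as $|t|\to\infty$.

**Theorem 4.1** *For almost every $(\lambda,b)$, no orbit in a compact forward-invariant set of zero entropy carries a localized tangency.*

PROOF. Fix the following data, for which there are countably many choices:

- a rational $\alpha>0$ and an integer $B\ge1$, with $I$ and $c$ as in Lemma 4.4;
- a compact rational box $\Omega$ of parameters in which the ratio of any two gains lies in $I$;
- an integer $k$ and a set $\mathcal S$ of at most $e^{c\alpha k/10}$ words of length $k$.

Let $E$ be the set of parameters in $\Omega$ that have an orbit which is bounded in norm by $B$, has all its words of length $k$ in $\mathcal S$, and carries a tangency satisfying (9). By Lemma 4.3, after shifting time and rescaling the tangency, every parameter that satisfies Lemma 4.2 and violates the theorem lies in some such $E$. It suffices to show that $E$ is null. Implied constants below depend only on $F$ and the fixed data.

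Choose such an orbit and tangency for each point of $E$. Let $s$ be the initial time of the orbit, with $s=-\infty$ if it is two-sided. Then $s<0$, because $\psi_0\ne0$. For $m\ge1$, group the points of $E$ by the word $C_p,\dots,C_m$ of their orbit, where $p=\max(s,-m)$. The number of groups is at most

$$mN^k|\mathcal S|^{(2m+1)/k}=O(me^{c\alpha m/5}).$$

In each group select one member, with gain $\mu$ and tangency $\psi$. By (3) and (6), $\psi$ satisfies (7). Apply Lemma 4.1, with this one $\psi$, to the orbit of each member $(\lambda,b)$ of the group. The $v_t$ are bounded, $\mu/\lambda\in I$, and either $p=-m$ or $\psi_p=0$. So (8) and (9) give

$$|P(\mu/\lambda)\cdot b+R(\lambda)|=O(e^{-\alpha m/2}).$$

The coefficients of $P$ satisfy (9). By Lemma 4.4, the gains with $|P(\mu/\lambda)|\le e^{-\alpha m/4}$ have measure $O(e^{-c\alpha m/4})$. For every other gain, $b$ is confined to a slab of width $O(e^{-\alpha m/4})$. Each group therefore has outer measure $O(e^{-c\alpha m/4})$, and $E$ has outer measure $O(me^{-c\alpha m/20})$. Let $m\to\infty$. $\square$

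Call $(\lambda,b)$ *generic* if it satisfies Lemma 4.2 and Theorem 4.1. Say that an orbit *settles* if it converges to a periodic orbit as $t\to\infty$ and, when two-sided, also to one as $t\to-\infty$. Together with Lemma 4.2, the next statement is the Kupka–Smale theorem for the family (1). It makes no assumption on the entropy of the network.

**Corollary 4.1** *For generic $(\lambda,b)$, an orbit that settles carries no tangency and no adjoint sequence with a zero exponent.*

PROOF. On each tail of the orbit the matrices $A_t$ are periodic. Sampling an adjoint sequence once per period gives $w_j=M^\top w_{j+1}$, where $M$ has no eigenvalue of modulus 1. Split $w_j$ by the spectral projections of $M^\top$ inside and outside the unit circle. Along the tail, one part decays exponentially, and the other either vanishes or grows exponentially. Intermediate times are controlled by $|\psi_t|\le(\operatorname{Lip}T)|\psi_{t+1}|$. So no exponent is zero, and any tangency is localized.

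The closure of the orbit is compact and forward invariant. Its ergodic measures are carried by periodic orbits, so it has zero entropy by the variational principle. Now apply Theorem 4.1. $\square$

### 4.3 CONVERGENT NETWORKS

A nonempty compact set $K$ with $T(K)=K$ is *chain transitive* if, for every $\delta>0$, a $\delta$-pseudo-orbit in $K$ of positive length leads from any of its points to any other. Forward and backward limit sets of bounded orbits are chain transitive. So are Hausdorff limits of chain transitive sets, even when the maps vary and converge uniformly (see Hirsch, Smith & Zhao, 2001). A finite chain transitive set is a periodic orbit.

Near a hyperbolic periodic orbit $O$, the deviation from $O$ obeys a hyperbolic linear equation. So $O$ has arbitrarily small closed neighborhoods $U_O$ in which $O$ is the only two-sided orbit, and in which every forward or backward half-orbit converges to $O$. For generic parameters each periodic word belongs to at most one periodic orbit, so there are countably many such orbits.

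**Lemma 4.5** *Let $(\lambda,b)$ be generic and let $T$ be convergent on a trapping region $Q$. Then $T$ has zero entropy on $Q$, and every chain transitive subset of $Q$ is a periodic orbit.*

PROOF. Every recurrent point is periodic, so the variational principle gives zero entropy.

Call a chain transitive set *nontrivial* if it is not a periodic orbit, and suppose that one exists. Chain transitive sets that converge to a periodic orbit $O$ eventually lie in $U_O$, and then equal $O$. Hence a nested intersection of nontrivial sets is nontrivial. By Zorn's lemma there is a nontrivial $K$ that is minimal under inclusion.

*The set $K$ contains finitely many periodic orbits.* Otherwise some sequence of distinct periodic orbits $O_j\subset K$ has a Hausdorff limit. This limit is nontrivial, so it equals $K$. By convergence, $K$ is the countable union of the closed sets

$$\{x\in K:T^t(x)\in U_O\text{ for all }t\ge i\},$$

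over periodic orbits $O$ and integers $i\ge0$. By Baire's theorem one of these has interior relative to $K$. All but finitely many $O_j$ meet that interior and hence equal $O$, a contradiction.

*The set $K$ contains a cycle of connections.* Given a periodic orbit $O\subset K$, choose $U_O\not\supset K$. Take $\delta$-pseudo-orbits in $K$ that lead from $O$ out of $U_O$. Extend them backward along $O$, and place their first exit at time 0. A limit as $\delta\to0$ is a backward orbit in $K$ with $x_t\in U_O$ for $t<0$ and $x_0\notin O$. It converges backward to $O$, and therefore contains a nonperiodic point. Its forward continuation converges to a periodic orbit in $K$. Since these are finite in number, repeating the construction closes a cycle.

Let $\Gamma$ be the union of the periodic and connecting orbits of this cycle. It is compact and invariant, and each of its points is chain recurrent in $\Gamma$. Only finitely many points of $\Gamma$ lie outside any given neighborhood of its periodic orbits, and an orbit visits a nonperiodic point at most once. So every orbit in $\Gamma$ settles, and $\Gamma$ is transverse by Corollary 4.1. By Theorem 3.2 all points of $\Gamma$ are periodic, a contradiction. $\square$

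PROOF OF THEOREM 2.1. Let $(\lambda,b)$ be generic.

(a)$\Rightarrow$(b). By Lemma 4.5, the entropy is zero and every orbit in $Q$ settles. Apply Corollary 4.1.

(b)$\Rightarrow$(c) and (d). A tangency is bounded and has no zero exponent, so it is localized. By Theorem 4.1, $Q$ is transverse. Apply Theorems 3.1 and 3.2.

(d)$\Rightarrow$(a). Each forward limit set is finite and chain transitive.

(c)$\Rightarrow$(b). We linearize as in Pilyugin and Tikhomirov (2010). Let $\psi$ be an adjoint sequence along an orbit $x$ in $Q$. Both tails of $x$ avoid $Z$. Let $[p,q]$ be an interval in one of them. Choose unit vectors $\nu_t$ with $\nu_t\cdot\psi_t=|\psi_t|$, and put $w_p=0$ and $w_{t+1}=A_tw_t+\nu_{t+1}$.

For small $h>0$, the points $x_t+hw_t$, continued after time $q$ by a true orbit, form an $h$-pseudo-orbit in $Q$. Let the orbit $z$ trace it within $Lh$. For small $h$, $z_t$ lies in the cell of $x_t$ throughout $[p,q]$. Then $v_t=w_t-(z_t-x_t)/h$ satisfies $|v_t|\le L$ and $v_{t+1}=A_tv_t+\nu_{t+1}$. By (3),

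$$\sum_{t=p+1}^q|\psi_t|=\psi_q\cdot v_q-\psi_p\cdot v_p\le L(|\psi_p|+|\psi_q|).$$

List the norms $|\psi_t|$ outward along the tail as $g_0,g_1,\dots$. Then $\sum_{i<j<k}g_j\le L(g_i+g_k)$ for all $i<k$. If $\sum g_j=\infty$, then eventually $g_k\ge(2L)^{-1}\sum_{0<j<k}g_j$, so $g_k$ grows exponentially. If $\sum g_j<\infty$, the remainders $r_i=\sum_{j>i}g_j$ satisfy $r_i\le L(r_{i-1}-r_i)$, so $g_k$ decays exponentially. In neither case is the exponent zero.

Finally, assume (a)–(d), and let $T'$ be a nearby map. Since $Q$ is transverse for $T$, Theorem 3.1 gives Lipschitz observability of $T'$ with common constants. Hausdorff limits of forward limit sets of $T'$, as $T'\to T$, are chain transitive for $T$. So, for $T'$ close to $T$, each of its forward limit sets lies near one of the finitely many periodic orbits of $T$. There $T'$ is a hyperbolic periodic affine recursion, whose unique bounded two-sided solution is periodic. Hence $T'$ is convergent. $\square$

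## 5 FIRST-ORDER NETWORKS

### 5.1 SYMMETRIC WEIGHTS

PROOF OF THEOREM 2.2. Let $T(u)=\lambda W\sigma(u)+b$, with $(\lambda,b)$ generic. Choose a closed ball $Q$ so large that $\sigma(Q)=X$ and $T(\mathbf R^n)\subset\operatorname{int}Q$.

(i) If $S$ is convergent, so is $T$, and Theorem 2.1 applies. Given a $\delta$-pseudo-orbit $x$ of $S$ in $X$, choose $u_0\in Q$ with $\sigma(u_0)=x_0$, and put $u_{t+1}=\lambda Wx_t+b$. Then $|\sigma(u_t)-x_t|\le\delta$, so $u$ is a $\lambda\|W\|\delta$-pseudo-orbit of $T$ in $Q$. If the orbit $v$ traces it, then $\sigma(v_t)$ is an orbit of $S$ in $X$ within $(1+L\lambda\|W\|\operatorname{Lip}\sigma)\delta$ of $x$.

(ii) We use the classical energy argument (Marcus & Westervelt, 1989; Koiran, 1994). Let $\Phi(u)=\sum_i\int_0^{u^{(i)}}\sigma_i$, where $u^{(i)}$ is the $i$th coordinate, and let $H(u)=(u-b)\cdot\sigma(u)-\Phi(u)$. Along an orbit of $T$ put

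$$E_t=H(u_t)+H(u_{t+1})-\lambda\,\sigma(u_t)\cdot W\sigma(u_{t+1}).$$

Symmetry of $W$ and the identity $\lambda W\sigma(u_{t+1})=u_{t+2}-b$ give

$$E_t-E_{t+1}=\Phi(u_{t+2})-\Phi(u_t)-\sigma(u_t)\cdot(u_{t+2}-u_t).$$

Since the $\sigma_i$ are continuous and nondecreasing, this is nonnegative, and it vanishes only if $\sigma(u_{t+2})=\sigma(u_t)$. In that case $u_{t+3}=u_{t+1}$. The energy is a continuous function of $u_t$, so it is constant on each forward limit set. That set therefore consists of points of period at most 2. There are finitely many such points, by Lemma 4.2, so $T$ is convergent.

The set $Z$ can be chosen to depend on $\sigma$ alone. The last assertion of Theorem 2.1 and the argument for (i) thus apply to all nearby weights and biases. This gives openness as well. $\square$

### 5.2 THE HYPOTHESES ARE NEEDED

In the first two examples $\sigma$ clips to $[0,1]$.

*The gain must vary.* For $0<b<2$, the neuron $S(x)=\sigma(b-x)$ has an interval of points of period at most 2. Pseudo-orbits drift along it and true orbits do not.

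*The bias must vary.* Take $b=0$ and any $\lambda W$ near $\begin{pmatrix}2&-3\\-3&-1\end{pmatrix}$. A neighborhood of $(0,1)$ maps to the fixed point $0$, while the orbit of $(\delta,0)$ reaches $(1,0)$. So the pseudo-orbit that begins $(0,1),(\delta,0)$ cannot be traced. This open set of weights contradicts Theorem 2.1 of Garzon and Botelho (1993) for their saturated-linear model, which has no bias.

*Convergence cannot be omitted.* This example is a simple case of the change of unstable dimension used by Yuan and Yorke (2000). Let $\sigma$ clip to $[-1,1]$, let $(\lambda,b)$ be near $(1,0)$, write $v=4p-2s$, and put

$$p'=\sigma(\lambda v+b_1),\qquad s'=\sigma(10\lambda v+b_2),\qquad y'=\sigma\big(\lambda(\tfrac54y-\tfrac12s)+b_3\big).$$

For $v$ in $\pm[\frac15,\frac45]$ we have $s'=\pm1$ and $v'=4(\lambda v+b_1)\mp2$. The image of each interval covers both. So every sequence of signs $s_1,s_2,\dots$ is produced by some $v_0$ whose orbit stays in these intervals.

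Start with $s_0=-1$ and $y_0=1$, and commit the single error $y_1=1-\delta$. Choose $v_0$, and hence $p_0$, so that $s_t$ is the sign of $y_t$ for $t\ge1$, counting $0$ as positive. Then $|y_t|\le\frac45$ for $t\ge2$. A true orbit within $1/100$ of this pseudo-orbit has $\tilde y_1=1$, has the same $s_t$ for $t\ge1$, and never saturates $\tilde y$ again. Hence $\tilde y_t-y_t=(5\lambda/4)^{t-1}\delta$, which is unbounded. No such orbit exists.

### 5.3 AN OBSERVABLE UNIVERSAL NETWORK

Garzon and Botelho expected observable universal networks to exist. There are even convergent ones.

**Theorem 5.1** *There is a convergent, Lipschitz observable, saturated-linear network with rational weights and biases that has the following property. From a computable rational encoding of a word $w$, a designated unit reaches 1 if and only if a fixed universal Turing machine halts on $w$.*

PROOF. Let $\sigma$ clip to $[0,1]$. Siegelmann and Sontag (1995) give a rational network $x'=\sigma(Wx+c)$, computable rational initial states $x(w)$, and a unit $h$ that is ever nonzero exactly when the machine halts on $w$. For a small rational $\eta>0$ define

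$$p'=\sigma\big(\eta(W(p-q)+rc)\big),\qquad q'=\sigma\big(\eta(W(p-q)+r(c-\mathbf 1))\big),$$

$$r'=\sigma(\eta r),\qquad z'=\sigma(2z-\tfrac12+d),\qquad d=\eta\,(p-q)^{(h)}.$$

On the unit cube, the block $(p,q,r)$ fixes 0, contracts distances by a factor of at most $\frac12$, and never saturates at 1. Since $\sigma(u)=u_+-(u-1)_+$, the initial state $(x(w),0,1,\frac12)$ gives $r_t=\eta^t$ and $p_t-q_t=\eta^tx_t$. So $z$ stays at $\frac12$ unless the machine halts, and then it rises to 1.

Given a $\delta$-pseudo-orbit, trace the contracting block from the same initial point. Then $z_t$ is an $O(\delta)$-pseudo-orbit for the true inputs $d_t$, where $|d_t|\le\eta$. Let $\tau$ be the first time that $|z_t-\frac12|\ge\frac18$. Before $\tau$ the map has slope 2, so solving backward from $z_\tau$ gives error $O(\delta)$. If $\tau=\infty$, take a limit of such solutions. Three steps after $\tau$, the net inputs of both sequences are permanently saturated on the same side, so the error remains $O(\delta)$. Finally, $d_t\to0$ along true orbits, so $z_t$ either saturates or tends to $\frac12$. $\square$

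The computation here takes place at vanishing amplitude. The theorem does not say that its result survives noise.

## 6 CONCLUSION AND OPEN PROBLEMS

For bounded piecewise-linear activations and almost every gain and bias, a network that always settles down can be simulated for unlimited time with an error proportional to the error of one step. For symmetric networks with nondecreasing activations of this kind, observability costs no neurons and no rewiring. An arbitrarily small random adjustment of the gain and bias secures it, and it then survives small errors in all the weights.

Three questions are left open. First, the proof uses the fact that the Jacobians along a word depend on the parameters only through the factor $\lambda$. It does not apply to smooth sigmoids such as $\tanh$, nor to continuous time. Second, we do not know whether neutral networks of zero entropy can fill a set of gains and biases of positive measure. If they cannot, then almost every network (1) is either observable or of positive entropy on each trapping region. Third, networks of positive entropy include both observable tent maps and the last example of section 5.2, and we have no criterion that separates the two behaviors for almost every parameter.

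## References

J.A. Anderson, J.W. Silverstein, S.A. Ritz, and R.S. Jones. (1977) Distinctive features, categorical perception, and probability learning. *Psychological Review* **84**: 413-451.

C. Bonatti, L.J. Díaz, and G. Turcat. (2000) Pas de "shadowing lemma" pour les dynamiques partiellement hyperboliques. *C. R. Acad. Sci. Paris* **330**: 587-592.

G. Buzzard, S.L. Hruska, and Yu. Ilyashenko. (2005) Kupka-Smale theorem for polynomial automorphisms of $\mathbf C^2$ and persistence of heteroclinic intersections. *Invent. Math.* **161**: 45-89.

J. Buzzi. (1997) Intrinsic ergodicity of affine maps in $[0,1]^d$. *Monatsh. Math.* **124**: 97-118.

A. Carbery, M. Christ, and J. Wright. (1999) Multidimensional van der Corput and sublevel set estimates. *J. AMS* **12**: 981-1015.

F.H. Clarke. (1983) *Optimization and Nonsmooth Analysis*. New York: Wiley.

E. Coven, I. Kan, and J. Yorke. (1988) Pseudo-orbit shadowing in the family of tent maps. *Trans. AMS* **308**: 227-241.

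M. Garzon and F. Botelho. (1993) Observability of neural network behavior. In *Advances in Neural Information Processing Systems* **6**, 455-462.

J. Hess and Q. Morris. (2025) Associative memory and generative diffusion in the zero-noise limit. arXiv:2506.05178.

M.W. Hirsch, H.L. Smith, and X.-Q. Zhao. (2001) Chain transitivity, attractivity, and strong repellors for semidynamical systems. *J. Dynam. Differential Equations* **13**: 107-131.

A.D. Ioffe. (2000) Metric regularity and subdifferential calculus. *Russian Math. Surveys* **55**: 501-558.

P. Koiran. (1994) Dynamics of discrete time, continuous state Hopfield networks. *Neural Computation* **6**: 459-468.

R. Mañé. (1977) Characterizations of AS diffeomorphisms. In *Lecture Notes in Math.* **597**, 389-394. Berlin: Springer-Verlag.

C.M. Marcus and R.M. Westervelt. (1989) Dynamics of iterated-map neural networks. *Phys. Rev. A* **40**: 501-504.

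T.K.S. Moothathu. (2011) Implications of pseudo-orbit tracing property for continuous maps on compacta. *Topology Appl.* **158**: 2232-2239.

A. Nogueira, B. Pires, and R. Rosales. (2018) Topological dynamics of piecewise $\lambda$-affine maps. *Ergodic Theory Dynam. Systems* **38**: 1876-1893.

A. Petrov and S. Pilyugin. (2015) Nonsmooth mappings with Lipschitz shadowing. arXiv:1510.03074.

S. Pilyugin and S. Tikhomirov. (2010) Lipschitz shadowing implies structural stability. *Nonlinearity* **23**: 2509-2515.

C. Robinson. (1977) Stability theorems and hyperbolicity in dynamical systems. *Rocky Mountain J. Math.* **7**: 425-437.

H. Siegelmann and E.D. Sontag. (1995) On the computational power of neural nets. *J. Comput. System Sci.* **50**: 132-150.

S. Smale. (1967) Differentiable dynamical systems. *Bull. AMS* **73**: 747-817.

P. Walters. (1982) *An Introduction to Ergodic Theory*. New York: Springer-Verlag.

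G.-C. Yuan and J. Yorke. (2000) An open set of maps for which every point is absolutely nonshadowable. *Proc. AMS* **128**: 909-918.
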